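# Optimal equilibria from Euler tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main results of Gupta and Schewe on Nash and political equilibria, in pure strategies, of turn-based multi-player mean-payoff games. Equilibria that are optimal for a designated player exist. Deciding whether her reward can reach a threshold is NP-complete, even for zero-sum games with rewards in $\{-1,1\}$. For a fixed number of players, an optimal equilibrium can be found in polynomial time with an oracle for two-player mean-payoff games. The central step is to turn the solution of a linear program into a play. We do this by concatenating Euler tours, without splitting the solution into cycles or connected pieces.

## 1 Introduction

A Nash equilibrium has to withstand a deviation by any one player. Gupta and Schewe [7] observed that a player who may prescribe the equilibrium, the *dictator*, can profit from exempting herself from this requirement. They call a profile that withstands deviations by each of the other players a *political equilibrium*.

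In mean-payoff games, the dictator's task looks like linear programming. She chooses how frequently each edge is taken, and has to pay the other players enough to keep them from deviating. Most of the work in [7] goes into justifying this view.

*How do we get from edge frequencies to an actual play, and back?*

A standard example [4] shows the obstacle. Take two vertices $a$ and $b$, with a loop at each and an edge in either direction. One player earns 1 on the loop at $a$, another earns 1 on the loop at $b$, and all other rewards are 0. To pay both players $\frac12$ on average, each loop needs frequency $\frac12$. The loops are not connected, and no ultimately periodic play achieves this.

Now take the cycle $aba$ once, and add $j$ copies of each loop. This multigraph has an Euler tour. Following these tours for $j=1,2,3,\ldots$ produces the desired frequencies. The same recipe works in every strongly connected graph.

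**Results.** We reprove the main results of [7] in their original setting of pure strategies, turn-based games and lower limit averages. These are the existence of optimal equilibria, NP-completeness and inapproximability (Theorems 2 and 5 and Corollary 1 there), and the polynomial reduction to two-player games for a fixed number of players (Theorem 6 and Corollary 3 there).

The statements are not new, and neither is the plan of combining punishment with linear programming. Our contribution is a shorter proof. The correspondence between plays and linear programs takes one paragraph in each direction (Lemmas 2 and 3). It also certifies the two-player values in the NP algorithm, a step that [7] leaves implicit.

**Related Work.** The proof in [7] works with *well behaved* plays, whose edge frequencies converge. It builds a scheduler for each strongly connected piece of a solution, proves that the schedulers produce the right frequencies, and adds a controller that moves between the pieces. A separate pumping argument deals with the plays that are not well behaved. The later paper [6] retains this approach. We need none of these constructions, but we keep the linear programs and the enumeration of thresholds from [7].

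Ummels and Wojtczak [13] had earlier proved NP-completeness for pure Nash equilibria in a more general setting, with concurrent moves and two-sided payoff bounds. Brice's recent account [2] refers to their proof. Our hardness reduction is a variant of their ring of clauses [13, Theorem 9], with one player per literal as in [7].

The shortest route to the upper bounds that we can assemble from the literature uses the one-player case of Velner et al. [14]. It passes through an intermediate object, a weighted family of simple cycles. This family has to be related both to the linear program and to plays, and the play is built by joining its cycles with connecting paths. We borrow the idea of rounds of growing length, but dispense with the intermediate object.

The devices that replace it are familiar elsewhere. Limit points of frequency vectors are standard for Markov decision processes (see, e.g., [1]). Realising a sum of flows by Euler's theorem is standard for vector addition systems [9]. Lemma 1 is the usual threat argument, as in [12, 3, 13, 7].

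## 2 Preliminaries

A *multi-player mean-payoff game* (MMPG) has a set $P$ of $k$ players, among them the dictator $d$. It is played on a directed graph $(V,E)$ with $n$ vertices, no dead ends, and an initial vertex $v_0$. Each vertex has an owner, and a player need not own any vertex. Each player $p$ has a reward function $r_p:E\to\mathbb Q$, given in binary. The game is *zero-sum* if the rewards on every edge add up to 0.

An infinite path $\pi=u_0u_1\ldots$ pays player $p$
$$r_p(\pi)=\liminf_{N\to\infty}\frac1N\sum_{i<N}r_p(u_i,u_{i+1}).$$
Finite prefixes do not affect this number. A *play* is an infinite path from $v_0$. A *strategy* of $p$ selects a successor after every finite path that ends in a vertex of $p$. It is *memoryless* if the choice depends only on that vertex. A *profile*, with one strategy per player, determines a play, its *outcome*.

We fix a set $F\subseteq P$, and call a profile an *equilibrium* if no player in $F$ can increase her reward by changing only her own strategy. Nash equilibria are the case $F=P$, and political equilibria the case $F=P\setminus\{d\}$. An equilibrium is *optimal* if no equilibrium pays $d$ more. The *decision problem* asks whether some equilibrium pays $d$ at least a given rational threshold.

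Besides the NP-hardness of SAT, we use three classical facts.

**Memoryless determinacy** [5, 15]. Consider the two-player mean-payoff game (2MPG) in which $p$ maximises $r_p$ and the coalition of all other players minimises it. There are values $\mathrm{val}_p(v)$, a memoryless strategy $\alpha_p$ of $p$, and a memoryless strategy $\tau_p$ of the coalition such that, for every vertex $v$ and every infinite path $\pi$ from $v$,

- $r_p(\pi)\ge\mathrm{val}_p(v)$ if $\pi$ follows $\alpha_p$, and
- $r_p(\pi)\le\mathrm{val}_p(v)$ if $\pi$ follows $\tau_p$.

We call $(\mathrm{val}_p,\alpha_p,\tau_p)$ a *solution* of this 2MPG. Each value is the mean reward of a simple cycle, and so has polynomial size.

**Linear programming** [11]. Rational linear programs can be solved in polynomial time. A feasible and bounded program has a rational optimal solution of polynomial size.

**Euler's theorem.** Let a finite directed multigraph be connected, with equal in- and out-degree at every vertex. Then from each vertex there is an *Euler tour*, a closed walk that takes every edge exactly once.

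## 3 Optimal equilibria

We show, for both Nash and political equilibria, that

1. the decision problem is NP-hard, even for zero-sum games with rewards in $\{-1,1\}$ (Theorem 1);
2. optimal equilibria exist and, given solutions of the 2MPGs, can be found with at most $n^{k+1}$ linear programs (Theorem 2); and
3. the decision problem is in NP (Theorem 3).

### 3.1 NP hardness

Let $\varphi$ be a CNF formula with non-empty clauses $C_0,\ldots,C_{m-1}$. By adding a clause, we may assume that $C_0=\{y\}$ for a fresh variable $y$.

The players are the dictator and both literals of every variable. For each $\ell\in C_i$ there is a vertex $(i,\ell)$, owned by $\ell$, and the game starts in $(0,y)$. From $(i,\ell)$ there are edges to all vertices $(i+1\bmod m,\ell')$ and to a sink $\bot$. The sink belongs to the dictator and has only a loop. All rewards are 1, with two exceptions:

- the dictator earns 0 on the loop at $\bot$;
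- a literal $\ell$ earns 0 on the edges that leave a vertex owned by $\neg\ell$.

A play thus pays the dictator 1 if it avoids $\bot$, and 0 otherwise. She never has a choice, so Nash and political equilibria coincide.

**Theorem 1.** *It is NP-hard to decide whether some Nash (or political) equilibrium pays the dictator 1. This holds for games with rewards in $\{0,1\}$ and for zero-sum games with rewards in $\{-1,1\}$, even if every play pays the dictator one of the two respective values.*

*Proof.* Given a satisfying assignment, select a true literal in each clause, and let all players always move to the selected vertex of the next clause. Only true literals move in the outcome, and they receive the maximal reward 1. The other players cannot change the outcome. This is an equilibrium that avoids $\bot$.

Conversely, let the outcome $\pi$ of an equilibrium avoid $\bot$. Call a literal $\ell$ *frequent* if the share of its vertices among the first $N$ positions of $\pi$ does not tend to 0. Equivalently, $r_{\neg\ell}(\pi)<1$. Every clause is visited once in $m$ steps, so it contains a frequent literal. A frequent literal $\ell$ gets to move, and could secure reward 1 by going to $\bot$. Hence $r_\ell(\pi)=1$, which says that $\neg\ell$ is not frequent. We can therefore make all frequent literals true, and this satisfies $\varphi$.

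For the zero-sum version, replace each $r_p$ by $2r_p-1$. Then give each player a twin who has the opposite rewards and owns no vertex. Neither step changes the equilibria. □

Optimal equilibria exist by Theorem 2 below, so the gap in Theorem 1 has the following consequence.

**Corollary 1.** *Unless P = NP, the dictator's optimal reward cannot be approximated in polynomial time with additive error below $\frac12$, even for rewards in $\{0,1\}$.* □

### 3.2 Reward and punish

We first replace strategy profiles by plays.

**Lemma 1.** *A play $\pi$ is the outcome of an equilibrium if, and only if,*
$$r_p(\pi)\ge\mathrm{val}_p(v)\quad\text{for all } p\in F \text{ and all vertices } v \text{ on }\pi.\tag{1}$$
*Such a play always exists.*

*Proof.* If (1) fails for $p$ and $v$, then $p$ gains by switching to $\alpha_p$ on reaching $v$.

If (1) holds, let everybody follow $\pi$. If the first player to leave $\pi$ is some $p\in F$, the others follow $\tau_p$ from then on. All remaining choices are arbitrary. A player $p\in F$ who leaves $\pi$ at $v$ then receives at most $\mathrm{val}_p(v)\le r_p(\pi)$.

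Finally, consider the play in which every player $p$ uses $\alpha_p$. Each of its suffixes follows each $\alpha_p$, so it satisfies (1). □

### 3.3 Plays and flows

A *component* of a set $Q\subseteq V$ is a strongly connected component of the subgraph induced by $Q$ that is reachable from $v_0$ within $Q$. In particular, $Q$ has no component if $v_0\notin Q$.

A *flow on* $S\subseteq V$ is a vector $x\in\mathbb R_{\ge0}^E$ that vanishes outside $S\times S$ and satisfies
$$\sum_{e\in E}x_e=1,\qquad \sum_{e\text{ enters }v}x_e=\sum_{e\text{ leaves }v}x_e\quad\text{for all }v\in V.$$
For $x\in\mathbb R^E$, we write $r_p(x)=\sum_e x_e\,r_p(e)$.

The *count vector* of a finite walk records how often it takes each edge. For a play $\pi$, let $x^N$ be the count vector of its first $N$ edges, divided by $N$. Then $r_p(\pi)=\liminf_N r_p(x^N)$.

**Lemma 2.** *For every play $\pi$ within $Q$, there is a flow $x$ on a component of $Q$ with $r_p(x)\ge r_p(\pi)$ for all $p\in P$.*

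*Proof.* The play eventually stays in a component $S$ of $Q$. The vectors $x^N$ are non-negative with sum 1, so a subsequence converges to a vector $x$ with the same properties. Edges outside $S\times S$ are taken only finitely often. In every prefix, the numbers of arrivals at and departures from a vertex differ by at most 1. Hence $x$ is a flow on $S$. Each $r_p(x)$ is the limit of a subsequence of $r_p(x^N)$, and so is at least $r_p(\pi)$. □

**Lemma 3.** *For every rational flow $x$ on a component $S$ of $Q$, there is a play $\pi$ within $Q$ with $r_p(\pi)=r_p(x)$ for all $p\in P$.*

*Proof.* Choose an integer $D\ge1$ such that $z=Dx$ is integral. Let $w$ be the count vector of a closed walk in $S$ that visits all of $S$. For $j\ge1$, consider the multigraph on $S$ with edge multiplicities
$$w+jz.$$
It is connected because of $w$, and its in- and out-degrees agree because they do for $w$ and for $z$. It thus has an Euler tour $T_j$ from a fixed vertex $s\in S$. Let $\pi$ go from $v_0$ to $s$ within $Q$, and continue with $T_1T_2T_3\ldots$

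The tour $T_j$ has length $O(j)$. A prefix of $\pi$ that ends during $T_j$ therefore has the count vector
$$\sum_{i<j}(w+iz)+O(j)=\tfrac{j^2}{2}\,z+O(j),$$
and hence the length $\frac{j^2}{2}D+O(j)$. Dividing, we get $x^N\to z/D=x$. □

### 3.4 Optimisation and decision procedures

A *threshold vector* $t$ selects, for each $p\in F$, a number $t_p$ among the values $\mathrm{val}_p(v)$, $v\in V$. Let
$$Q_t=\{v\in V\mid \mathrm{val}_p(v)\le t_p\text{ for all }p\in F\}.$$
For each component $S$ of $Q_t$, we consider the linear program
$$L(t,S):\quad\text{maximise } r_d(x)\text{ over the flows } x \text{ on } S\text{ with } r_p(x)\ge t_p\text{ for all }p\in F.$$
There are at most $n^{|F|+1}$ such programs. Each is bounded and has polynomial size.

**Theorem 2.** *Every MMPG has an optimal equilibrium, and the dictator's reward in it is the largest optimum of the programs $L(t,S)$. Given solutions of the 2MPGs for the players in $F$, this reward and a finite description of an optimal equilibrium can be computed in time $n^{|F|}$ times a polynomial in the size of the game.*

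*Proof.* Let $\pi$ be the outcome of any equilibrium, and let $t_p$ be the maximum of $\mathrm{val}_p$ on $\pi$. Then $\pi$ stays within $Q_t$, and $r_p(\pi)\ge t_p$ for all $p\in F$ by Lemma 1. Lemma 2 provides a feasible solution $x$ of some $L(t,S)$ with $r_d(x)\ge r_d(\pi)$.

As equilibria exist, at least one program is feasible. Take a program $L(t,S)$ with the largest optimum, and a rational optimal solution $x^*$. We have just seen that no equilibrium pays $d$ more than $r_d(x^*)$. Lemma 3 turns $x^*$ into a play $\pi^*$ within $Q_t$, so that
$$r_p(\pi^*)=r_p(x^*)\ge t_p\ge\mathrm{val}_p(v)$$
for all $p\in F$ and all $v$ on $\pi^*$. By Lemma 1, $\pi^*$ is the outcome of an equilibrium, and it pays $d$ exactly $r_d(x^*)$.

The algorithm solves all the programs. It outputs the path to $s$ and the vectors $w$ and $z$ from Lemma 3, together with the strategies $\tau_p$. A suitable $w$ is obtained by joining the vertices of $S$ in a cyclic order by shortest paths. □

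This description can be executed efficiently. The players store $j$ and, in binary, the multiplicities not yet used in $T_j$. They take the first unused outgoing edge after which the remaining edges can still be traversed by a single walk that ends in $s$. This is the usual degree and connectivity test for Euler walks.

The case $F=\emptyset$ of Theorem 2 is useful in itself. Every profile is then an equilibrium, and no 2MPG has to be solved. The best reward of a player over all plays is thus computable in polynomial time.

**Theorem 3.** *The decision problem is NP-complete for Nash and for political equilibria. It remains so for zero-sum games with rewards in $\{-1,1\}$.*

*Proof.* Hardness is Theorem 1. For membership, guess for each $p\in F$ a memoryless strategy $\tau'_p$ of the coalition against $p$. Let $b_p(v)$ be the best reward of $p$ on an infinite path from $v$ that follows $\tau'_p$. We compute it by the case $F=\emptyset$, after deleting the coalition's edges that $\tau'_p$ does not choose. As $p$ may use $\alpha_p$, we have $b_p\ge\mathrm{val}_p$. Equality holds if $\tau'_p=\tau_p$.

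Now guess one of the programs $L(t,S)$, formed with $b_p$ in place of $\mathrm{val}_p$. Accept if it is feasible and its optimum reaches the threshold.

By Theorem 2, every positive instance has an accepting run with $\tau'_p=\tau_p$. Conversely, Lemma 3 turns the optimal solution of an accepting run into a play $\pi$ that pays $d$ at least the threshold. This play satisfies $r_p(\pi)\ge t_p\ge b_p(v)\ge\mathrm{val}_p(v)$ for all $p\in F$ and all $v$ on $\pi$, so Lemma 1 applies. □

### 3.5 Reduction to two-player games

For a fixed number of players, the running time in Theorem 2 is polynomial.

**Corollary 2.** *For a fixed number $k$ of players, optimal Nash and political equilibria can be computed in polynomial time with at most $k$ calls to an oracle that solves 2MPGs.* □

Each call uses the input graph and one of its reward functions, so bounds for 2MPGs carry over when $k$ is fixed. For integer rewards, we obtain pseudo-polynomial time [15]. The decision problem needs only the values, which binary search finds with polynomially many queries to a problem in UP ∩ coUP [8]. It is therefore in UP ∩ coUP itself. The quasi-polynomial bound announced in the preprint [10] would carry over in the same way, but nothing above depends on it.

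## 4 Discussion

Two observations keep the proof short. Rewards are lower limits and are constrained only from below, so one limit point of the edge frequencies serves all players at once. In the other direction, one spanning closed walk makes every flow on a component connected, and its share of the play vanishes.

The first observation also marks the scope of the argument. It does not cover upper bounds on the rewards, which Ummels and Wojtczak [13] allow and the problem of Gupta and Schewe does not involve. It does cover the social optima discussed in [7], as the dictator may be a player without vertices whose edge rewards express the interest of society.
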